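# Rankings Cost a Logarithm, Anchors Take Its Root: The Price of Uncalibrated Scores in Tree Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores that rank draft tokens correctly can lose a factor of $K$ when a draft tree of $K$ nodes is allocated by their products. We ask how much of this loss is forced by the missing information. A policy sees the acceptance probabilities through an unknown increasing map, may build its trees in any way, and is charged for the verification passes of a whole generation. We prove that its best worst-case ratio to the optimal probability-aware policy is $(\pi^2/12-1/2+o(1))\log_2K$. One fixed tree attains this ratio. Randomization, comparisons across depths, and online recalibration cannot improve the constant. If the map is also known at a fixed number $k$ of well-chosen points, the optimal ratio is

$$(1+o(1))\Big[(k+1)\Big(\frac{\pi^2}{12}-\frac12\Big)\log_2K\,(\ln\ln K)^k\Big]^{1/(k+1)}.$$

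The upper bounds need no independence, stationarity, or probability floor. The lower bounds hold for binary vocabularies and arbitrarily long generations.

## 1 Introduction

In tree speculative decoding, one pass of the target model checks a tree of $K$ guessed continuations (Leviathan et al., 2023; Miao et al., 2024). The usual allocator multiplies edge scores along paths and keeps the $K$ best nodes. Anonymous (2026) showed that this allocator depends on the scale of the scores. Only power maps leave all its trees unchanged, and a score with perfect sibling rankings can cost a factor of $K$ in accepted tokens.

Those results concern one allocator and one pass. Another allocator might make better use of the same rankings, and a long run missed in one pass can be collected in the next. This leaves a question: *if scores get the order of the probabilities right and nothing else, how many extra passes are unavoidable, and how quickly does calibration remove them?*

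**Order costs a logarithm.** Drafting a plain chain of top-ranked tokens already comes within a factor $\frac12\log_2K+3$ of the optimal number of passes. Branching lowers the constant from $\frac12$ to $\pi^2/12-1/2\approx0.322$, and no policy lowers it further.

**A few calibrated points take a root.** An *anchor* is a probability whose score is known, so that every edge can be placed above or below it. One anchor reduces the ratio to order $\sqrt{\log K\log\log K}$. The anchors in our construction lie close to one and separate likely continuations from nearly certain ones.

**Contributions.**

- **Theory.** We determine the minimax ratio, including its leading constant, for every fixed number of anchors (Section 2).
- **Method.** We give explicit trees that attain it, using only sibling ranks and the position of each node's top candidate among the anchors (Section 3).
- **Hard instances.** We construct generations on which the complete order of all edge probabilities gives no further advantage, to first order (Section 4).

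## 2 What a generation needs from its scores

### 2.1 Setup

Write $\log=\log_2$ and $L=\lceil\log K\rceil$. An *instance* is a finite rooted tree of prefixes whose leaves are complete outputs. Each edge $e$ has a conditional probability $p_e>0$, and these sum to one at each non-leaf. The output $Y$ is the resulting random root-to-leaf path. The probabilities may describe sampling or uncertainty about a greedy target.

At each node, the proposer lists some outgoing edges as *candidates*, in order of nonincreasing probability. An edge's position in this list is its *rank*. A *deviation* is a candidate edge of rank at least two.

A *draft tree* at a prefix $h$ is a subtree rooted at $h$ that uses only candidate edges and has at most $K$ non-root nodes. A *pass* advances from $h$ to the first node of $Y$ outside the draft tree, or to the end of $Y$ if there is none. A *policy* chooses each draft tree after seeing the tokens emitted so far. Let $N$ be its number of passes, and let $\mathrm{OPT}$ be the least value of $\mathbb EN$ among policies that know the instance.

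Fix a set $\Theta\subset(0,1)$ of anchors. A *$\Theta$-policy* may be randomized. It is given the entire prefix tree, the candidate lists, all scores $g(p_e)$, and the values $g(t)$ for $t\in\Theta$. The map $g:(0,1]\to(0,1]$ is continuous, strictly increasing, and otherwise unknown. Define

$$R_k(K)=\inf_{|\Theta|=k}\ \inf_{\Theta\text{-policies}}\ \sup_{\text{instances},\,g}\ \frac{\mathbb EN}{\mathrm{OPT}}.$$

The anchors may depend on $K$ but not on the instance. Asymptotics are for $K\to\infty$ with $k$ fixed. All proofs are in Appendix A.

### 2.2 Correct rankings lose only a logarithm

The *top chain* follows rank-one candidates for $K$ steps, or until none exists.

**Proposition 1 (Top chain).** *For every $K\ge1$ and every instance, the top chain satisfies $\mathbb EN\le(\frac12\log K+3)\,\mathrm{OPT}$. The coefficient $\frac12$ is best possible for this policy.*

For comparison, repeat the example of Anonymous (2026, Proposition 1) at every prefix: one nearly certain candidate has score $0.5$, and $K-1$ others have score $0.4$. Allocation by products then emits at most two tokens per pass, whereas almost $K+1$ are possible. Its linear loss thus persists over a generation, but Proposition 1 shows that the same information suffices to avoid it.

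The optimal constant involves

$$\gamma=\int_0^1\frac{d\theta}{\lfloor1/\theta\rfloor}=\sum_{m\ge1}\frac1{m^2(m+1)}=\frac{\pi^2}6-1. \tag{1}$$

**Theorem 1 (Price of ranking).** *We have $R_0(K)=(\gamma/2+o(1))\log K$. A single tree of rank sequences, depending only on $K$ and reused in every pass, achieves the ratio $\frac\gamma2\log K+O(\sqrt{\log K})$.*

In the worst case, therefore, the best use of ordinal information improves on the top chain by a factor tending to $1/\gamma\approx1.55$.

Informally, the constant arises as follows. Each deviation uses at least two bits of an informed tree's $\log K$ bits of capacity, on average. With $\theta\log K$ bits left, that tree can still afford runs of length $K^\theta$. A policy that does not know where these runs end can cover only $\lfloor1/\theta\rfloor$ of them per pass. Integrating over $\theta$ gives $\frac\gamma2\log K$.

### 2.3 Each anchor takes a further root

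**Theorem 2 (Anchored scores).** *For every fixed $k\ge0$,*

$$R_k(K)=(1+o(1))\,\rho_k,\qquad \rho_k=\Big[(k+1)\,\frac\gamma2\,L\,(\ln L)^k\Big]^{1/(k+1)}. \tag{2}$$

*The lower bound holds on instances with at most two children per node and arbitrarily large $\mathrm{OPT}$.*

For example, $R_1(K)\sim\sqrt{\gamma\log K\,\ln\ln K}$. Since $\mathrm{OPT}$ can be arbitrarily large, the loss is not a start-up cost that a policy could amortize by learning $g$.

**Corollary 1 (Fixed anchors).** *If $\Theta$ is finite and independent of $K$, the best worst-case ratio of a $\Theta$-policy is still of order $\log K$.*

## 3 Trees from ranks and anchors

Let $K$ be large, and choose parameters $1\le A\le\Lambda\le L/4$, with $A>1$ if $k\ge1$.

**Classes.** Put $a_j=2A^j$ for $0\le j\le k$, and use the anchors $1-2^{-a_j}$ for $1\le j\le k$. The *class* of a node is the number of anchors that are at most the probability of its top candidate. A deviation from a node of class $k$ is a *surprise*. When $k=0$, every deviation is a surprise.

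**Costs.** A rank-$r$ edge leaving a node of class $j$ has the following cost $c_e$.

| | $r=1$ | $r\ge2$ |
|---|---|---|
| $j<k$ | $-\log(1-2^{-a_{j+1}})$ | $a_{j+1}+\log(r(r-1))$ |
| $j=k$ | $0$ | $\log(r(r-1))$ |

**The tree.** Set $\Delta=\lceil\log(8L)\rceil$, $L'=L-\Delta-\Lambda$, and $\ell_0=L-\Delta-\lceil A\rceil$. For $1\le\ell\le L$, put

$$m_\ell=\max\{1,\lfloor L'/\ell\rfloor\},\qquad \beta_\ell=\min\{\Lambda,\max\{A,L-\Delta-\ell\}\}.$$

Let $\mathcal T_\ell$ consist of the candidate paths from the current prefix that have at most $2^\ell$ edges, fewer than $m_\ell$ surprises, and total cost at most $\beta_\ell$. The policy drafts the union of $\mathcal T_1,\dots,\mathcal T_{\ell_0}$ and the first $\lfloor K/2\rfloor$ nodes of the top chain. When $k=0$, membership depends only on the ranks along a path.

**Proposition 2 (Upper bound).** *This union is a draft tree, and on every instance*

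$$\frac{\mathbb EN}{\mathrm{OPT}}\le\frac{\gamma L}{a_k}+A\ln\frac LA+O\Big(\frac{AL}\Lambda+\frac\Lambda{a_k}+\log L\Big). \tag{3}$$

The first term pays for locating surprises. The second pays for the coarseness of the other classes. Balancing them gives (2).

## 4 Generations that hide their deviations

Fix any $k$ anchors. Let $t_1\ge\dots\ge t_k$ be the numbers $\min\{t,1-t\}$ for $t\in\Theta$, and set $t_0=\frac12$ and $t_{k+1}=0$. At a binary node, the anchors cannot distinguish deviation probabilities within $(t_{j+1},t_j)$.

Let $H$ be the binary entropy and $\mu(t)=H(t)/t$, with $\mu(0)=\infty$. This is the entropy of a geometric variable with parameter $t$. It is decreasing, and $\log(1/t)\le\mu(t)\le\log(1/t)+2$. Put $\alpha_j=\min\{\mu(t_j),L\}$, so that $2=\alpha_0\le\dots\le\alpha_{k+1}=L$.

**Schedules.** Write $\lambda=\log L$. For a sequence $j_1,\dots,j_n\in\{0,\dots,k\}$, define

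$$\sigma_i=\sum_{r<i}\alpha_{j_r},\qquad s_i=(1+\lambda^{-1})\sigma_i+\lambda^5,\qquad b_i=\min\{\alpha_{j_i+1},L-s_i\}-\alpha_{j_i}-\lambda^2.$$

The sequence is a *schedule* if $b_i\ge3\lambda$ for all $i$. This forces $n\le L$, $\alpha_{j_i}=\mu(t_{j_i})$, and $t_{j_i+1}<t_{j_i}$. We call $j_i$ the *type* of stage $i$, and set

$$\varepsilon_i=t_{j_i},\quad \delta_i=t_{j_i+1},\quad G_i=\lceil2^{L-s_i}/L^3\rceil,\quad M_i=\lceil2^{b_i}\rceil,\quad B_i=\lceil4\ln L/\varepsilon_i\rceil.$$

**Stages.** A copy of stage $i$ begins with a *runway* of $G_i$ candidate edges of probability one. It leads to a *spine* of $M_i$ consecutive blocks with $B_i$ nodes each. A spine node has two candidates. Rank one continues along the spine, and rank two enters a fresh copy of stage $i+1$.

An *epoch* starts at stage 1 and ends upon a deviation in stage $n$ or upon running off a spine. A non-candidate edge of probability one then leads to the next epoch. The generation stops after any prescribed number of epochs.

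In each copy, the blocks from some hidden index onward are *active*. The deviation probability is close to $\varepsilon_i$ in active blocks and close to $\delta_i$ in the others. Appendix A chooses these probabilities so that their order reveals nothing about the hidden indices.

**Packing stages into passes.** An informed tree needs about $2^{s_i}$ copies of stage $i$, and it fits a typical epoch into one pass. An uninformed tree must also guess the hidden indices and repeat later runways under every guess. Call an interval of stages *feasible* if all $i<i'$ in it satisfy

$$b_i+\dots+b_{i'-1}<s_{i'}+7\lambda. \tag{4}$$

Let $\Pi$ be the least number of feasible intervals that partition $\{1,\dots,n\}$.

**Proposition 3 (Lower bound).** *For every schedule, number of epochs, and $\Theta$-policy, some instance of this form and some $g$ give $\mathbb EN\ge(1-o(1))\,\Pi\cdot\mathrm{OPT}$. The $o(1)$ depends only on $K$, and $\mathrm{OPT}$ is at least the number of epochs.*

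## 5 Related work

**Scores and tree shapes.** The closest work is Anonymous (2026), from which we take the transformed edge scores and the contrast between ranking and allocation. EAGLE-2 grows trees from drafter confidence (Li et al., 2024), and TreeSpark calibrates that confidence (Zhou et al., 2026). Sequoia optimizes a fixed tree when acceptance depends only on position (Chen et al., 2024). Han et al. (2026) fit fixed trees to recorded states and find them close to a statewise oracle. To our knowledge, the minimax ratio in passes has not previously been determined for ordinal or anchored scores.

**Entropy limits.** Draft trees are closely related to Tunstall codes (Tunstall, 1967; Kobus & Gündüz, 2025). Pankratov & Alistarh (2025) obtain about $\log K$ divided by entropy tokens per pass when next-token laws are independent and identically distributed across prefixes. Pan (2026) proves a cross-entropy rate for dependent text and consecutive passes under a floor on drafter probabilities. Universal variable-to-fixed codes treat parametric sources (Iri & Kosut, 2017). These rates fix the source or family as the budget grows. Our ratio is uniform over sources, so it accounts for nearly certain runs whose length is comparable to the budget.

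**Borrowed tools.** Coding ranks through $p_r\le1/r$ follows Elias (1975). The bound of two bits per deviation adapts the inequality of Hellman & Raviv (1970). The weights $1/\lfloor1/\theta\rfloor$ and the constant $\pi^2/6-1$ occur in the analysis of Next Fit Decreasing bin packing (Baker & Coffman, 1981; Csirik et al., 1986). We hide the active blocks by posterior matching (Horstein, 1963; Shayevitz & Feder, 2011). The ratio $R_0$ is a distortion in the sense of Procaccia & Rosenschein (2006). Geometrically spaced thresholds also give root-type improvements in voting (Amanatidis et al., 2020).

## 6 Conclusion

Over a whole generation, knowing only the order of the acceptance probabilities costs a factor asymptotic to $(\pi^2/12-1/2)\log_2K$, and a fixed tree attains it. Calibration at $k$ points reduces the factor to its $(k+1)$-th root, up to an explicit constant and power of $\log\log K$.

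**Limitations.** We assume exact rankings and count only target passes. The candidate list at a prefix must be the same whether that prefix is drafted or verified, which excludes proposers that retrieve only once per pass. The policy learns nothing from verification except the emitted tokens. Proposition 1 holds at every budget, but the sharp constants are asymptotic and do not predict behavior at budgets of a few dozen nodes. The hard instances use long runs and very finely spaced scores. We report no experiments and do not treat $k$ growing with $K$.

## A Proofs

**Conventions.** For the upper bounds, run our policy and a deterministic optimal policy on the same output. Consider an optimal pass from $h$ with tree $\mathcal T^\star$, and *assign* to it those of our passes that start in $\mathcal T^\star$, including at $h$. Each of our passes is assigned exactly once. If the expected number assigned is at most $\Gamma$, conditionally on $Y$ reaching $h$, then summing over $h$ gives $\mathbb EN\le\Gamma\cdot\mathrm{OPT}$.

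All assigned passes except the last are called *inner*. An inner pass travels inside $\mathcal T^\star$ and ends at a node outside its own draft tree. Expectations in the upper bounds are conditional on reaching $h$, and $P(u)$ is the conditional probability of reaching $u$.

**Lemma 1 (Few leaves allow few deviations).** *Let $S$ be a subtree of candidate edges rooted at $h$ with at most $n$ leaves. Give each node $v$ a weight $a(v)\ge0$ that either equals $2$ or is at most $\log(1/p_e)$ for every deviation $e$ from $v$. Then*

$$\mathbb E\sum_{e\in S\cap Y}\log\frac1{p_e}\le\log n+2,\qquad \mathbb E\sum_{\substack{e=(v,u)\in S\cap Y\\ e\text{ a deviation}}}a(v)\le\log n+4.$$

*Proof.* The first sum exceeds $x\ge0$ only if $Y$ reaches a node $u\in S$ with $P(u)<2^{-x}$. The minimal such nodes form an antichain, so there are at most $n$ of them. The tail probability is therefore at most $\min\{1,n2^{-x}\}$, which integrates to $\log n+1/\ln2$.

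For the second bound, fix $v\in S$ with candidate probabilities $p_1\ge p_2\ge\cdots$. Let $J$ be the set of ranks of its children in $S$, and put

$$x=\sum_{r\in J\setminus\{1\}}p_r,\qquad q=1-\sum_{r\in J}p_r,\qquad F(J)=\sum_{r\in J}p_r\log\frac1{p_r}.$$

We claim that $a(v)x\le F(J)+2q$. This is immediate unless $a(v)=2$ and $x>0$. In that situation there are three cases.

- Suppose $1\in J$ and $p_1\ge\frac12$. With $\varepsilon=1-p_1\ge x$, we have $F(J)\ge p_1\log(1/p_1)+x\log(1/\varepsilon)\ge(x/\varepsilon)H(\varepsilon)\ge2x$.
- Suppose $1\in J$ and $p_1<\frac12$. Convexity gives $\log(1/p_1)\ge2(1-p_1)$. Hence $F(J)\ge2(p_1+x)(1-p_1)\ge2x$, using $p_1+x\le1$.
- Suppose $1\notin J$. If $p_1\le\frac14$, then $F(J)\ge2x$ term by term. Otherwise $p_1\log(1/p_1)\le2p_1\le2q$, and the preceding cases applied to $J\cup\{1\}$ give the claim.

Multiply the claim by $P(v)$ and sum over $v$. The terms $P(v)F(J)$ sum to the first expectation. The terms $P(v)q$ sum to at most one, since $Y$ has only one last node in $S$. □

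**Proposition 1.** An inner pass has at most $K$ edges, all candidates, and leaves the top chain. It therefore contains a deviation. Lemma 1 with $S=\mathcal T^\star$ and $a\equiv2$ gives $\Gamma\le1+(\log K+4)/2$.

For tightness, let $Y$ be a long sequence of fair bits. The chain emits at most two tokens per pass in expectation. A complete binary draft tree emits $\lfloor\log(K+2)\rfloor$. □

**Proposition 2.** *Size.* Each $\mathcal T_\ell$ is closed under taking ancestors. Fix a depth $d\le2^\ell$ and the set of positions at which surprises occur. At any node, the outgoing edges consistent with this choice satisfy $\sum2^{-c_e}\le1$, because $\sum_{r\ge2}1/(r(r-1))=1$. Hence at most $2^{\beta_\ell}$ consistent paths of length $d$ have cost at most $\beta_\ell$.

There are at most $1+d^{m_\ell-1}$ sets of fewer than $m_\ell$ positions. For $\ell\le\ell_0$ we also have $\ell m_\ell+\beta_\ell\le L-\Delta$: use $\beta_\ell\le\Lambda$ if $\ell\le L'$, and $m_\ell=1$ otherwise. Thus

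$$|\mathcal T_\ell|\le2^{\ell m_\ell+\beta_\ell+1}\le\frac{2^L}{4L}\le\frac K{2L},$$

counting non-root nodes. Together with the chain, the union has at most $K$ such nodes.

*Levels.* The *level* of $v\in\mathcal T^\star$ is the least integer $\ell\ge1$ such that all downward paths from $v$ in $\mathcal T^\star$ have at most $2^\ell$ edges. Levels are at most $L$ and do not increase along a path. The level $\ell(e)$ of an edge is that of its lower endpoint.

The edges of level at least $\ell$ form a subtree rooted at $h$ with at most $2^{L-\ell+1}$ leaves. This is clear for $\ell=1$. For $\ell\ge2$, each of its non-root leaves has more than $2^{\ell-1}$ descendants in $\mathcal T^\star$, and these sets of descendants are disjoint.

A deviation from class $j\ge1$ has probability at most $2^{-a_j}$, so Lemma 1 applies with weight $a_j$ at class $j$. A top edge from class $j<k$ has probability below $1-2^{-a_{j+1}}$, and a rank-$r$ edge has probability at most $1/r$. Every edge from class $j$ therefore satisfies

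$$c_e\le2\log(1/p_e)+A\,a_j\,\mathbf 1[e\text{ is a deviation}].$$

Among the edges of $\mathcal T^\star\cap Y$ of level at least $\ell$, Lemma 1 now gives

$$\mathbb E[\text{deviations}]\le\frac{L-\ell+5}2,\quad \mathbb E[\text{surprises}]\le\frac{L-\ell+5}{a_k},\quad \mathbb E[\text{cost}]\le(A+2)(L-\ell+5). \tag{5}$$

*Passes starting above level $\ell_0$.* All but the last of these use only edges above level $\ell_0$. Each such pass contains a deviation or has more than $K/2$ edges, and the latter happens at most once inside $\mathcal T^\star$. By (5), their expected number is $O(A+\log L)$.

*The remaining inner passes.* Give each edge the charge

$$\chi_e=\frac{\mathbf 1[e\text{ is a surprise}]}{m_{\ell(e)}}+\frac{c_e}{\beta_{\ell(e)}}.$$

Consider an inner pass from level $\ell\le\ell_0$ to level $\ell'$. It has at most $2^\ell$ edges and ends outside $\mathcal T_\ell$. So it contains at least $m_\ell$ surprises or costs more than $\beta_\ell$. Since $m_\ell$ and $\beta_\ell$ are nonincreasing in $\ell$, its total charge is at least

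$$\min\Big\{\frac{m_\ell}{m_{\ell'}},\frac{\beta_\ell}{\beta_{\ell'}}\Big\}\ge\frac{m_\ell\beta_\ell}{m_{\ell'}\beta_{\ell'}}\ge1-\ln\frac{m_{\ell'}\beta_{\ell'}}{m_\ell\beta_\ell}.$$

The logarithms telescope over consecutive passes to at most $2\ln L$. The number of these passes is thus at most $2\ln L+\sum_{e\in\mathcal T^\star\cap Y}\chi_e$.

For nondecreasing $f$ with $f(0)=0$, summation by parts gives

$$\sum_{\ell=1}^L\big(f(\ell)-f(\ell-1)\big)(L-\ell+5)=\sum_{\ell=1}^Lf(\ell)+4f(L).$$

Apply this to $1/m_\ell$ and $1/\beta_\ell$. By (5),

$$\mathbb E\sum_e\chi_e\le\frac1{a_k}\Big(\sum_\ell\frac1{m_\ell}+4\Big)+(A+2)\Big(\sum_\ell\frac1{\beta_\ell}+\frac4A\Big).$$

Comparison with integrals, using (1) for the first sum, gives

$$\sum_\ell\frac1{m_\ell}\le\gamma L'+(L+1-L'),\qquad \sum_\ell\frac1{\beta_\ell}\le\frac L\Lambda+\frac{\Delta+A+2}A+\ln\frac LA.$$

Adding the two groups of passes and the last assigned pass proves (3). □

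**Proposition 3.** Take $K$ large. Since $1/\varepsilon_i\le2^{\alpha_{j_i}}$ and $\delta_i\le4\cdot2^{-\alpha_{j_i+1}}$, the definitions give

$$M_iB_i\le G_i\le\frac{2^{L-s_i+1}}{L^3},\qquad M_iB_i\delta_i\le L^{-4},\qquad(1-\varepsilon_i)^{B_i}\le L^{-4}. \tag{6}$$

The non-candidate edges force every policy to start a pass at the beginning of each epoch. In particular, $\mathrm{OPT}$ is at least the number of epochs.

*Hidden indices.* Draw $U=(U_0,\dots,U_k)$ uniformly from $[0,1]^{k+1}$. Each block will have a deterministic key $\kappa\in[0,1]$, and a block of type $j$ is active when $\kappa\ge U_j$. In the *limit model*, its nodes deviate with probability exactly $t_j$ if it is active and $t_{j+1}$ otherwise.

Define the keys from the root downward. Consider a copy of stage $i$ with entry node $w$, and suppose all earlier copies on its root path have keys. Conditionally on reaching $w$ in the limit model, $U_{j_i}$ has a density. Give the blocks keys $\kappa_1<\dots<\kappa_{M_i}=1$ such that

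$$\Pr[U_{j_i}\le\kappa_x\mid Y\text{ reaches }w]=x/M_i.$$

Given arrival at $w$, the first active block is then uniform. All blocks are active with positive probability, so every exit of the copy has positive probability and the recursion is well defined.

*Identical scores.* Fix strictly increasing maps $z_j:[0,1]\to(t_{j+1},t_j)$ for the types in use. For $0<\eta<1$, replace the limit deviation probability $p$ at each node of type $j$ and key $\kappa$ by $(1-\eta)p+\eta z_j(\kappa)$. For every $U$, the result lies in $(t_{j+1},t_j)$ and is a strictly increasing function of $\kappa$. The candidate lists are thus correctly ranked.

The joint order of all edge probabilities and anchors, including ties, is now independent of $U$ and $\eta$. Piecewise linear choices of $g$ therefore give the policy identical inputs on all these instances, and its pass count depends only on $Y$ and its random seed. The tree is finite, so the expected pass count of any fixed policy is continuous at $\eta=0$. It suffices to prove two statements in the limit model:

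1. For every $U$, an informed policy uses $1+o(1)$ expected passes per epoch.
2. Averaged over $U$, any deterministic policy that does not know $U$ uses at least $(1-o(1))\Pi$ expected passes per epoch.

*The informed policy.* Fix $U$. Call an exit from a copy *regular* if it is a deviation in the first active block. By (6), an exit is irregular with probability at most $2L^{-4}$. A regular exit at offset $z\in\{0,\dots,B_i-1\}$ has probability at most $\varepsilon_i(1-\varepsilon_i)^z$.

Within an epoch, the copies of stage $i$ reached by regular exits are indexed by their offsets $z_1,\dots,z_{i-1}$. Put

$$I_i=\sum_{r<i}\log\frac1{\varepsilon_r(1-\varepsilon_r)^{z_r}}.$$

The numbers $2^{-I_i}$ sum to at most one, so at most $2^{s_i}$ of these copies have $I_i\le s_i$. Draft every regularly reached copy for which $I_r\le s_r$ for all $r\le i$, including the children of its spine nodes. By (6), this takes at most $\sum_i2^{s_i}\cdot3G_i\le6\cdot2^L/L^2\le K$ nodes.

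The probability of reaching stage $i$ regularly with $I_i>s_i$ is at most the probability of $I_i>s_i$ under independent geometric offsets conditioned on $z_r<B_r$. Under that law, the $r$-th summand has mean at most $\mu(\varepsilon_r)=\alpha_{j_r}$ and lies in an interval of length at most $2\varepsilon_rB_r=O(\lambda)$.

Hoeffding's inequality (Hoeffding, 1963) states that a sum of $m$ independent variables, each confined to an interval of length $W$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(mW^2))$. Here $m\le\sigma_i/2$ and $x^2=(\sigma_i/\lambda+\lambda^5)^2\ge4\sigma_i\lambda^4$. The probability is thus $\exp(-\Omega(\lambda^2))\le L^{-4}$.

One pass therefore completes the epoch with probability at least $1-3L^{-3}$. Otherwise the top chain completes it in at most $n+1$ further passes, since each stage has depth at most $2G_i\le K$. This proves statement 1.

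*The uninformed policy.* Condition on the path up to the start of an epoch. Let $\nu$ be the law under which the stages are independent and stage $i$ deviates in a uniform block $X_i$, at an independent truncated geometric offset. By the choice of keys and (6), a stage-by-stage coupling puts the epoch's law, averaged over $U$, within total variation distance $2L^{-3}$ of $\nu$. We work under $\nu$.

Call a node of stage $i$ *early* if it precedes the spine or lies in a block of index at most $(1-L^{-2})M_i$. All stage nodes on $Y$ are early except with probability at most $\sum_i(L^{-2}+1/M_i)\le2/L$.

Consider one of the epoch's first $L$ passes, and suppose it starts at an early node $v$ of stage $i$. The policy is deterministic, so this event conditions only on $Y$ reaching $v$. Let $i'>i$ be the first index that violates (4), if there is one.

From the entry of its copy, $v$ is reached with probability at least $L^{-2}$. Each value of $(X_i,\dots,X_{i'-1})$ therefore has conditional probability at most $L^22^{-(b_i+\dots+b_{i'-1})}$. To emit the deviation of stage $i'$, the draft tree must contain the entire runway of the corresponding copy. Different values of the tuple lead to disjoint runways, so the tree accommodates at most $K/G_{i'}\le L^32^{s_{i'}}$ values. The pass thus emits that deviation with probability at most

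$$L^5\,2^{s_{i'}-(b_i+\dots+b_{i'-1})}\le L^{-2}.$$

If it does not, the stages whose deviations it emits form a feasible interval, because raising the first index in (4) only lowers the left side.

By a union bound, with probability at least $1-3/L$ each of the first $L$ passes emits the deviations of a feasible, possibly empty, interval. On this event the epoch takes more than $L$ passes or at least $\Pi$ passes. Since $\Pi\le n\le L$, statement 2 follows. Averaging over the policy's seed, fixing a suitable $U$, and taking $\eta$ small completes the proof. □

**Theorems 1 and 2.** *Upper bounds.* For $k=0$, take $A=1$ and $\Lambda=\sqrt L$ in (3). The tree depends only on ranks, and its ratio is at most $\gamma L/2+O(\sqrt L)$.

For $k\ge1$, take $A=\rho_k/\ln L$ and $\Lambda=L/\sqrt{\ln L}$. Then

$$\frac{\gamma L}{a_k}=\frac{\rho_k}{k+1},\qquad A\ln\frac LA=\Big(\frac k{k+1}+o(1)\Big)\rho_k,$$

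and the error term in (3) is $o(\rho_k)$.

*Lower bounds.* By Proposition 3, it suffices to find schedules with $\Pi\ge(1-o(1))\rho_k$, uniformly in $\Theta$. Put $A_j=\alpha_{j+1}/\alpha_j$, so that $\prod_{j=0}^kA_j=L/2$.

*Case 1: some $A_j\ge4\rho_k$.* We use only that $A_j\ge L^{1/(k+2)}$. Take $n=\lfloor A_j/4\rfloor$ stages of type $j$. Then $s_i\le(\frac14+o(1))\alpha_{j+1}$ and $b_i\ge(\frac34-o(1))\alpha_{j+1}$. This is a schedule in which only single stages are feasible, so

$$\Pi=\lfloor A_j/4\rfloor. \tag{7}$$

In the present case this is at least $\rho_k-1$.

*Case 2: all $A_j<4\rho_k$.* The product formula forces $A_j=L^{1/(k+1)+o(1)}$ for every $j$. Fix a large integer $m_0$, and then a small $\zeta>0$.

Append stages as long as $\sigma_i\le(1-\zeta)L$. Give stage $i$ the least type $j<k$ with $\sigma_i\le\alpha_{j+2}/\lambda$, or type $k$ if there is none. Stages of type $j<k$ have $b_i=(1-o(1))\alpha_{j+1}$, and stages of type $k$ have $b_i=L-\sigma_i-o(L)$. Hence this is a schedule. Subintervals of feasible intervals are feasible, so we may count the intervals needed in disjoint ranges of stages.

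First fix $j<k$ and consider the range $\lambda\alpha_{j+1}\le\sigma_i\le\alpha_{j+2}/\lambda$. All its stages have type $j$. By (4), a feasible interval $[i,i']$ in this range has at most $(1+o(1))\sigma_{i'}/\alpha_{j+1}$ stages. Each stage adds $\alpha_j$ to $\sigma$, so

$$\ln\sigma_{i'+1}-\ln\sigma_i\le\frac{1+o(1)}{A_j}.$$

Across the whole range, $\ln\sigma$ grows by at least $\ln(A_{j+1}/\lambda^2)-o(1)$. The range therefore needs at least $(1-o(1))A_j\ln L/(k+1)$ intervals.

Next fix $1\le m\le m_0$ and consider the range

$$\frac1{m+1}+\zeta\le1-\frac{\sigma_i}L\le\frac1m-\zeta.$$

It has $\big(\frac1{m(m+1)}-2\zeta+o(1)\big)A_k$ stages, all of type $k$. For any $m+1$ consecutive stages in it, the left side of (4) is at least $(\frac m{m+1}+m\zeta-o(1))L$. The right side is at most $(\frac m{m+1}-\zeta+o(1))L$. A feasible interval thus contains at most $m$ of these stages.

There are $k+m_0$ disjoint ranges, so adding their counts overcounts by $O(1)$. With $\gamma'=\sum_{m\le m_0}\frac1m\big(\frac1{m(m+1)}-2\zeta\big)$, the arithmetic–geometric mean inequality gives

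$$\Pi\ge(1-o(1))\Big(\gamma'A_k+\frac{\ln L}{k+1}\sum_{j<k}A_j\Big)\ge(1-o(1))\Big[(k+1)\frac{\gamma'}2L(\ln L)^k\Big]^{1/(k+1)}.$$

By (1), $\gamma'$ can be made arbitrarily close to $\gamma$. The instances have at most two children per node and any desired number of epochs. □

**Corollary 1.** Proposition 1 gives the upper bound. For fixed $\Theta$, the quantity $\alpha_k$ is bounded, so $A_k=L/\alpha_k$ has order $L$. The schedule in (7), with $j=k$, and Proposition 3 give the lower bound. □
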